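\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^*}
\newcommand{\Ps}{\mathrm{P}^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title{Higher-order optimality of exact cosine tests of independence for circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cosine test of independence for circular data is known to be optimal against bivariate cosine von Mises alternatives up to an error $o(1)$ in power. We study a permutation version of it, which is rotation invariant and has exact size for all marginals. We prove that (\textit{i}) its power is within $C(1+n\kappa^2)^{-2}$ of the maximin power of exact tests, where $\kappa$ is the smaller concentration, and no exact test improves on this order; and (\textit{ii}) it loses only $O(1/n)$ to parametric tests that know the locations, with an explicit constant in the one-sided case. The second result rests on a fact that holds on arbitrary sample spaces. Relative to the Neyman--Pearson test against the hardest simple null, the best permutation test of independence loses asymptotically one observation, and the best nonparametric level-$\alpha$ test loses half an observation. Consistency against every alternative can be added at a negligible cost.
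\end{abstract}

\section{Introduction}

This paper determines how close to optimal a nonparametric test of independence between two circular variables can be. We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair of angles, and the null hypothesis $\mathcal H_0$ states that their common law is a product. Fix $\alpha\in(0,1)$. We call a test \emph{valid} if its rejection probability is at most $\alpha$ under every product law, and \emph{exact} if this probability always equals $\alpha$.

The closest earlier work is Garc\'ia-Portugu\'es, Lafaye de Micheaux, Meintanis and Verdebout (2024), henceforth GLMV. Their Proposition 2 shows that a test based on a joint cosine moment is locally and asymptotically maximin against the cosine model of Mardia et al.\ (2007). This is a first-order statement: size and power are controlled up to $o(1)$, for fixed concentrations, and unknown locations must be root-$n$ estimable. GLMV obtain consistency against all alternatives from a separate test. Recent proposals for circular data, such as Majumdar (2026) and L\'opez-Oriona and Vilar (2026), aim at broader forms of dependence rather than at sharper optimality.

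Most powerful permutation tests go back to Lehmann and Stein (1949), and their first-order efficiency to Hoeffding (1952); see Kim and Kim (2026) for recent developments. For independence, Berrett et al.\ (2021) and Kim et al.\ (2022) established minimax separation rates. Tests with the same first-order power are distinguished by their deficiency (Hodges and Lehmann, 1970), the number of extra observations that one needs to match the other. Deficiencies of distribution-free tests were found by Albers et al.\ (1976) and Bickel and van Zwet (1978) in the one- and two-sample problems. We are not aware of corresponding results for optimal permutation tests of independence. We use the principle of Bickel et al.\ (1981) that the loss of power is quadratic in the error made in the log-likelihood ratio. Nearly uniform marginals, whose locations are weakly identified, were studied in a different directional problem by Paindaveine and Verdebout (2017).

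We sharpen the optimality result of GLMV for a permutation version of their test. Proposition \ref{p:regret} replaces $o(1)$ by the best possible order among exact tests, which is $n^{-2}$ for fixed positive concentrations, and it holds uniformly down to uniform marginals. Proposition \ref{p:def} gives the cost of exactness and of validity for general marginals and interactions. Proposition \ref{p:vm} returns to the parametric null of GLMV and bounds the loss by $O(1/n)$, with the precise constant in the one-sided case. Proposition \ref{p:omni} makes the test omnibus. All proofs are in Appendix \ref{s:proofs}.

\section{An exact cosine test of independence}

\subsection{Construction and null distribution}

Let $M$ be the pair of unordered marginal samples. Under any product law, all $n!$ pairings are equally likely given $M$. We write $\Ps$ and $\Es$ for this conditional law and its expectation. By completeness of the unordered sample (Halmos, 1946), applied in each coordinate, a test $\psi$ with values in $[0,1]$ is exact if and only if $\Es\psi=\alpha$ for every $M$.

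Put $\rho_1e^{\ii\hat\mu_1}:=n^{-1}\sum_ie^{\ii X_i}$ and $\rho_2e^{\ii\hat\mu_2}:=n^{-1}\sum_ie^{\ii Y_i}$, drawing $\hat\mu_m$ uniformly if $\rho_m=0$. Define
\begin{equation}\label{e:UV}
U+\ii V:=\sqrt n\Big(\frac1n\sum_{i=1}^ne^{\ii(X_i-\hat\mu_1)-\ii(Y_i-\hat\mu_2)}-\rho_1\rho_2\Big).
\end{equation}
Then $\Es U=\Es V=0$, and $U/\sqrt n$ is the centred statistic $\hat D_c^{(n)}(1,-1)$ of GLMV. The one-sided test $\phi_1$ rejects when $U$ exceeds a cut-off. The two-sided test $\phi_2$ rejects when $U$ is not between two cut-offs. The cut-offs, and the randomization at them, are determined by
\[
\Es\phi_1=\Es\phi_2=\alpha,\qquad \Es[\phi_2U]=0;
\]
see Lehmann and Romano (2005, Sections 3.2 and 4.2). Both tests are exact and rotation invariant for every $n$.

Let $\mathcal C_1$ be the class of exact tests. Let $\mathcal C_2$ consist of the exact tests with $\Es[\psi U]=0$ whenever $\rho_1\rho_2>0$. The class $\mathcal C_2$ contains every valid test that is unbiased against all laws proportional to $e^{\tau\cos(x-y-\mu)}dQ$, with $Q$ a product. To see this, differentiate the power at $\tau=0$ and use completeness.

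\subsection{Optimality against bivariate von Mises alternatives}

Let $P_{\kappa,\mu,\tau}$ have density proportional to
\begin{equation}\label{e:model}
\exp\{\kappa_1\cos(x-\mu_1)+\kappa_2\cos(y-\mu_2)+\tau\cos(x-\mu_1-y+\mu_2)\}.
\end{equation}
The model with negative interaction is covered by replacing $Y$ with $-Y$. For $\psi\in\mathcal C_j$ and $\tau=t/\sqrt n$, the \emph{regret} is the distance to the maximin power over the unknown locations:
\[
R_j(\psi;\kappa,t):=\sup_{\psi'\in\mathcal C_j}\inf_\mu\E_{\kappa,\mu,\tau}\psi'-\inf_\mu\E_{\kappa,\mu,\tau}\psi .
\]
The competitor $\psi'$ may depend on $\kappa$ and $t$. Fix $K,T>0$, and put $\mathcal T_1:=(0,T]$ and $\mathcal T_2:=[-T,T]\setminus\{0\}$.

\begin{proposition}\label{p:regret}
Let $j\in\{1,2\}$. For $\kappa\in[0,K]^2$ put $\underline\kappa:=\min(\kappa_1,\kappa_2)$.
\begin{enumerate}
\item[(i)] There is $C=C(\alpha,K,T)$ such that, for all $n$, $\kappa$ and $t\in\mathcal T_j$,
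\[
R_j(\phi_j;\kappa,t)\le\frac{C}{(1+n\underline\kappa^2)^2}.
\]
\item[(ii)] For distinct $t_1,t_2\in\mathcal T_j$ there are $c,k_0>0$ such that, whenever $n\underline\kappa^2\ge k_0$, every $\psi\in\mathcal C_j$ satisfies
\[
\max_{i=1,2}R_j(\psi;\kappa,t_i)\ge\frac{c}{(1+n\underline\kappa^2)^2}.
\]
\end{enumerate}
\end{proposition}

For fixed positive concentrations, $\phi_j$ is therefore maximin up to $O(n^{-2})$. No test in $\mathcal C_j$ has a regret of smaller order at two values of $t$, even if it knows $\kappa$. The regret of $\phi_j$ vanishes whenever $\sqrt n\,\underline\kappa\to\infty$. This boundary is sharp: if $\underline\kappa=k/\sqrt n$ with a fixed large $k$, no sequence in $\mathcal C_j$ has vanishing regret at both $t_1$ and $t_2$.

\subsection{Deficiency with respect to parametric tests}

We now admit competitors that are not exact, beginning with arbitrary sample spaces. Let $Q$ be a product law and $g(x,y)$ a bounded function with values in $\R^d$. For independent pairs $(X,Y)$ and $(X',Y')$ with law $Q$, put $\Delta:=g(X,Y)+g(X',Y')-g(X,Y')-g(X',Y)$. We use the Cram\'er condition
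\begin{equation}\label{e:C}
\E_Q\sin^2(\xi'\Delta)\ge\eta_0\min(|\xi|^2,1)\quad\text{for all }\xi\in\R^d\text{ and some }\eta_0>0.
\end{equation}
It holds if the law of $\Delta$ has an absolutely continuous component. On the torus this is so whenever $Q$ has a density and $g$ is real, analytic and not additive. Model \eqref{e:model}, the sine model of Singh et al.\ (2002) and the model of Shieh and Johnson (2005) are all covered.

Take $d=1$. For a product law $R$, write
\[
g^R(x,y):=g(x,y)-\E_Rg(x,Y)-\E_Rg(X,y)+\E_Rg,
\]
and let $\sigma^2:=\E_Q(g^Q)^2$, which is positive under \eqref{e:C}. The alternatives are $dP_n\propto e^{\tau g}dQ$, where $\tau=t_n/\sqrt n$ and $t_n\to t>0$. Let $\pi_m$ be the power at $P_n$ of the one-sided permutation test based on $\sum_{i\le m}g(X_i,Y_i)$. By the conditional Neyman--Pearson lemma, this is the largest power of an exact test with $m$ observations.

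For a family $\QQ$ of product laws, let $\beta_m(\QQ)$ be the supremum of the power at $P_n$ over tests with $m$ observations and level $\alpha$ on $\QQ$. Write $z_a:=\Phi^{-1}(1-a)$, with $\Phi$ the standard normal distribution function, and put
\[
z:=z_\alpha,\qquad \Lambda:=\tfrac12t\sigma\,\Phi'(z-t\sigma).
\]

\begin{proposition}\label{p:def}
Assume \eqref{e:C}. As $n\to\infty$,
\[
n(\pi_{n+1}-\pi_n)\to\Lambda,\qquad
n\Big(\inf_{Q'\in\mathcal H_0}\beta_n(\{Q'\})-\pi_n\Big)\to\Lambda,\qquad
n\big(\beta_n(\mathcal H_0)-\pi_n\big)\to\frac\Lambda2 .
\]
\end{proposition}

The first limit says that one observation is worth $\Lambda/n$ in power. By the second, the permutation test with $n+1$ observations matches, up to $o(1/n)$, the Neyman--Pearson test with $n$ observations against the hardest simple null. By the third, the best valid test lies halfway between the two. These deficiencies, $1$ and $1/2$, do not depend on $Q$, $g$, $t$ or $\alpha$. The test that recovers the half observation is tailored to the alternative. It exploits an asymmetry like the one found by Lehmann and Stein (1948) in testing a normal variance.

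We return to \eqref{e:model} with $\mu=0$, fixed $\kappa_1,\kappa_2>0$ and $\tau=t/\sqrt n$. Let $\QQ_{\rm vM}$ be the family of products of centred von Mises laws, which is the null hypothesis in Proposition 2 of GLMV. For a centred von Mises angle $\vartheta$ with concentration $\kappa_m$, put
\[
A_m:=\E\cos\vartheta,\quad v_{mc}:=\Var\cos\vartheta,\quad v_{ms}:=\E\sin^2\vartheta=\frac{A_m}{\kappa_m},\quad \nu_m:=\min_b\Var(\cos^2\vartheta-b\cos\vartheta).
\]
Here $g(x,y)=\cos(x-y)$ and $\sigma^2=v_{1c}v_{2c}+v_{1s}v_{2s}$.

\begin{proposition}\label{p:vm}
(i) For $t>0$, $n\big(\beta_n(\QQ_{\rm vM})-\E_{\kappa,0,\tau}\phi_1\big)\to(d_1+d_2)\Lambda$, where
\begin{align*}
d_1&:=1-\frac{v_{1c}v_{2c}}{2\sigma^2}+z^2\,\frac{(v_{2c}-v_{2s})^2\nu_1+(v_{1c}-v_{1s})^2\nu_2}{4\sigma^4},\\
d_2&:=\frac{v_{1c}v_{2s}+v_{1s}v_{2c}}{\sigma^2}\Big(\frac1{\kappa_1A_1}+\frac1{\kappa_2A_2}\Big).
\end{align*}
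(ii) For $t\ne0$ there is $C$ such that $\E_{\kappa,0,\tau}\psi\le\E_{\kappa,0,\tau}\phi_2+C/n$ for every unbiased level-$\alpha$ test $\psi$ of $\tau=0$ against $\tau\neq0$ in model \eqref{e:model} with $\mu=0$.
\end{proposition}

The term $d_1$ is the cost of exactness for all marginals, and $d_2$ is the cost of estimating the locations. For $\alpha=0.05$ and $\kappa_1=\kappa_2=1$, the values simulated by GLMV, $d_1\approx0.82$ and $d_2\approx4.36$. Thus $\phi_1$ is asymptotically about five observations behind the best test designed for the given alternative. Part (ii) strengthens the two-sided first-order efficiency obtained by GLMV; we do not identify its constant.

\section{An omnibus version}

Let $D(r)$, $r\in\mathbb Z^2$, be the joint empirical characteristic function minus the product of the marginal ones. The omnibus statistic of GLMV is $T_{n,w}:=n\sum_r|D(r)|^2w(r)$. Take $w$ positive and summable, and let $p_n$ be the permutation $p$-value of $T_{n,w}$. In the spirit of the power enhancement of Fan et al.\ (2015), define
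\[
\phi_j^w:=\max\big\{(1-e^{-\sqrt n})\phi_j,\ 1\{p_n\le\alpha e^{-\sqrt n}\}\big\}.
\]

\begin{proposition}\label{p:omni}
The test $\phi_j^w$ is valid and rotation invariant. Its power is at least that of $\phi_j$ minus $e^{-\sqrt n}$ under every law. Under any fixed dependent law, it almost surely rejects for all large $n$.
\end{proposition}

A single valid test is therefore consistent against every alternative and keeps the power guarantees of Propositions \ref{p:regret}(i) and \ref{p:vm}.

\appendix
\section{Proofs}\label{s:proofs}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

\subsection{The permutation distribution}

For bounded $g$ with values in $\R^d$, $d\le2$, put
\[
W:=n^{-1/2}\Big\{\sum_ig(X_i,Y_i)-n^{-1}\sum_{i,l}g(X_i,Y_l)\Big\},\qquad\Sigma_M:=\Es WW'.
\]
Let $U$ be the first coordinate of $W$, and $\sigma_M^2:=\Es U^2$. Edgeworth expansions for such statistics are known (Schneller, 1989), but we also need a weighted local version, so we give a direct proof. It uses Theorem 1.3 of Barvinok (2017): \emph{a complex square matrix whose entries are all within $1/2$ of $1$ has nonzero permanent}. Bounding cumulants through a zero-free region (e.g., Lebowitz et al., 2016) and smoothing by random transpositions are standard devices.

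\begin{lemma}\label{l:perm}
(a) For every $M$ and $\zeta\in\mathbb C^d$ with $|\zeta|\le c\sqrt n$,
\[
\log\Es e^{\zeta'W}=\tfrac12\zeta'\Sigma_M\zeta+\tfrac16\Es(\zeta'W)^3+O(|\zeta|^4/n),
\]
and the first two terms are $O(|\zeta|^2)$ and $O(|\zeta|^3/\sqrt n)$.

Under \eqref{e:C} there are sets $\Mn$, with $Q^n(M\notin\Mn)\le e^{-cn}$, on which $\Sigma_M\ge cI$ and the following hold.

(b) Let $W^\circ:=W+n^{-3}G$, with $G$ an independent standard normal vector. For each $h>0$, the conditional density of $W^\circ$ differs from the $N(0,\Sigma_M)$ density by at most $C_hn^{-1/2}e^{-h|w|}$ at every $w$.

(c) $\sup_x\big|\Ps(U\le\sigma_Mx)-\Phi(x)+(6\sigma_M^3)^{-1}\Es[U^3](x^2-1)\Phi'(x)\big|\le C/n$.

The constants depend only on $\sup|g|$, $\eta_0$ and $h$. The statements persist if $W$ is rotated by an angle depending on $M$.
\end{lemma}

\begin{proof}
Let $(\hat g_{il})$ be the array $(g(X_i,Y_l))$ after row and column centring. For a unit vector $e\in\mathbb C^d$, the function $F(a):=\Es\exp(a\sqrt n\,e'W)$ equals $\mathrm{per}(\exp(ae'\hat g_{il}))/n!$. On a disc $|a|\le c$ it has no zero, and $|F|\le e^{Cn}$. Since $F(0)=1$, the Borel--Carath\'eodory inequality bounds the $k$th Taylor coefficient of $\log F$ by $nC^k$. This gives (a).

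For $k\le n/2$, let $\Delta_k$ be $\Delta$ computed from observations $2k-1$ and $2k$. Let $\mathcal G$ be the event
\[
\sum_k\sin^2(\xi'\Delta_k)\ge\tfrac14\eta_0n\min(|\xi|^2,1)\quad\text{for all }|\xi|\le n^4.
\]
The functions $\sin^2(\xi'\Delta_k)/\min(|\xi|^2,1)$ are bounded, with Lipschitz constant $O(n^4)$ in polar coordinates. Hoeffding's inequality on a net of polynomial size gives $Q^n(\mathcal G^c)\le e^{-2cn}$. Put $\Mn:=\{M:\Ps(\mathcal G^c)\le e^{-cn}\}$. Markov's inequality gives its stated probability.

Now swap $Y_{2k-1}$ and $Y_{2k}$ according to independent fair coins. This preserves $\Ps$ and $\mathcal G$. On each orbit, $W$ is a constant plus $\sum_k\pm\Delta_k/(2\sqrt n)$ with independent signs. Hence $\Sigma_M\ge cI$ on $\Mn$. For bounded $b\in\R^d$, the identity $|\cosh(x+\ii y)|^2=\cosh^2x-\sin^2y$ gives, for $|\xi|\le n^4$,
\begin{equation}\label{e:cf}
|\Es e^{(b+\ii\xi)'W}|\le e^{-c\min(|\xi|^2,n)}\Es e^{b'W}+\Es[e^{b'W}1_{\mathcal G^c}]\le Ce^{-c\min(|\xi|^2,n)}.
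\end{equation}
The last step uses (a) and the Cauchy--Schwarz inequality.

Multiply the two densities in (b) by $e^{b'w}$ and take Fourier transforms. For $|\xi|\le n^{1/6}$, (a) bounds their difference by $Cn^{-1/2}(1+|\xi|^3)e^{-c|\xi|^2}$. Over $|\xi|>n^{1/6}$ both transforms have $L^1$ norm $o(1/n)$. For $W^\circ$ this follows from \eqref{e:cf} up to $n^4$, and from the factor $e^{-|\xi|^2/(2n^6)}$ beyond. Fourier inversion, with $|b|=h$ and $b$ parallel to $w$, proves (b).

For (c), apply Esseen's smoothing inequality on $|\xi|\le n$. By (a), the characteristic function of $U$ differs from $e^{-\sigma_M^2\xi^2/2}\{1+(\ii\xi)^3\Es U^3/6\}$ by at most $Cn^{-1}(\xi^4+\xi^6)e^{-c\xi^2}$ for $|\xi|\le n^{1/6}$. The remaining range is covered by \eqref{e:cf}.
\end{proof}

Restricting to $|G|\le1$ in (b) gives, on $\Mn$, for all $k\in\R$, $m\ge0$ and $\delta\ge n^{-2}$,
\begin{equation}\label{e:anti}
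\Ps(|U-k|\le\delta,\ |W|\ge m)\le C_h\delta e^{-hm}.
\end{equation}

\subsection{Proof of Proposition \ref{p:regret}}

Take $g(x,y)=e^{\ii(x-y)}\in\mathbb C=\R^2$. The vector in \eqref{e:UV} is a rotation of the corresponding $W$, and in this subsection we call it $W=(U,V)$. Under uniform marginals, $\Delta=(e^{\ii X}-e^{\ii X'})(e^{-\ii Y}-e^{-\ii Y'})$ is absolutely continuous. Von Mises densities with concentration at most $K$ are bounded below, so \eqref{e:C} holds uniformly for $Q=P_{\kappa,0,0}$, $\kappa\in[0,K]^2$.

For a function $L$ of $w=(u,v)$, put
\[
\Gamma_j(L):=\max_\psi\Es[(\psi-\phi_j)L(W)],
\]
where $\Es\psi=\alpha$ and, if $j=2$, $\Es[\psi U]=0$. Adding to $L$ a polynomial in $u$ of degree less than $j$ does not change the objective. Let $H_t(u)$ be $e^{tu}$ minus the polynomial of that kind which interpolates it at the cut-offs of $\phi_j$. For $t\in\mathcal T_j$, we have $\phi_j=1$ where $H_t>0$ and $\phi_j=0$ where $H_t<0$.

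\begin{lemma}\label{l:quad}
Let $M\in\Mn$ and $t\in\mathcal T_j$.

(a) The cut-offs are $\sigma_Mz+O(n^{-1/2})$ if $j=1$, and $\pm\sigma_Mz_{\alpha/2}+O(n^{-1/2})$ if $j=2$.

(b) If $|r(w)|\le\delta|t|^je^{B|w|}$ and $\delta\ge n^{-2}$, every test $\psi$ satisfies $\Es[(\psi-\phi_j)(H_t(U)+r(W))]\le C_B\delta^2$.

(c) Let $f(u)$ be $e^{tu}$ or $e^{t_1u}+e^{t_2u}$, with fixed exponents in $\mathcal T_j$. Consider a sequence of values $M\in\Mn$ along which $\Sigma_M\to\Sigma$. Suppose that $n^{-2}\le\delta\to0$, that $|r_n(w)|\le Ce^{C|w|}$, and that $r_n$ tends locally uniformly to a continuous $r$. Then
\[
\delta^{-2}\Gamma_j(f+\delta r_n)\to\sum_k\frac{p_U(k)\,\Var\{r(k,V_\infty)\mid U_\infty=k\}}{2|H'(k)|}.
\]
Here $(U_\infty,V_\infty)\sim N(0,\Sigma)$, $p_U$ is the density of $U_\infty$, $k$ runs over the limiting cut-offs, and $H$ is the limit of $H_t$ or of $H_{t_1}+H_{t_2}$.
\end{lemma}

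\begin{proof}
(a) The case $j=1$ follows from Lemma \ref{l:perm}(c). For $j=2$, uniform integrability shows that any limit point of the standardized cut-offs solves
\[
\Phi(x_2)-\Phi(x_1)=1-\alpha,\qquad\Phi'(x_1)=\Phi'(x_2).
\]
The only solution is $(-z_{\alpha/2},z_{\alpha/2})$, so the cut-offs are bounded. By Lemma \ref{l:perm}(c) and integration by parts over the acceptance interval, they solve these equations up to $O(n^{-1/2})$. The Jacobian at the solution is nonsingular, which gives (a).

(b) Let $\mathcal K$ be the set of cut-offs. The interpolation remainder formula and (a) give
\begin{equation}\label{e:H}
|H_t(u)|\ge c|t|^je^{-T|u|}\,\mathrm{dist}(u,\mathcal K).
\end{equation}
The integrand in (b) is at most $(|r|-|H_t|)_+$. On $\{m\le|W|<m+1\}$ this is at most $C\delta e^{Cm}$, and it vanishes unless $\mathrm{dist}(U,\mathcal K)\le C\delta e^{Cm}$. Apply \eqref{e:anti} with $h$ large and sum over $m$.

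(c) Let $p$ be the $N(0,\Sigma)$ density and let $k_n\to k$ be a cut-off. We claim the vague convergence
\begin{equation}\label{e:vague}
\delta^{-1}\Ps\big((U-k_n)/\delta\in dx,\ V\in dv\big)\to p(k,v)\,dx\,dv .
\end{equation}
For $W^\circ$ this follows from Lemma \ref{l:perm}(b). Except with exponentially small probability, $|W^\circ-W|\le n^{-5/2}=o(\delta)$. Testing against compactly supported Lipschitz functions and using \eqref{e:anti} proves the claim for $W$.

Let $H_n$ be $H_t$ or $H_{t_1}+H_{t_2}$. For a polynomial $b(u)$ of degree less than $j$, put $F_b:=H_n+\delta(r_n-b)$ and $\psi_b:=1\{F_b>0\}$. At $u=k_n+\delta x$, $F_b/\delta$ tends locally uniformly to $H'(k)x+r(k,v)-b(k)$. By \eqref{e:H}, $\psi_b\neq\phi_j$ forces $\mathrm{dist}(U,\mathcal K)\le C\delta e^{C|W|}$. As in (b), the region $|W|>m$ therefore contributes $O(e^{-m})$ to the two normalized expectations below. Applying \eqref{e:vague} and integrating in $x$ gives
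\begin{align}
\delta^{-2}\Es[(\psi_b-\phi_j)F_b]&\to\sum_k\frac1{2|H'(k)|}\int\{r(k,v)-b(k)\}^2p(k,v)\,dv,\label{e:obj}\\
\delta^{-1}\Es[(\psi_b-\phi_j)U^l]&\to\sum_k\frac{k^l}{|H'(k)|}\int\{r(k,v)-b(k)\}p(k,v)\,dv,\qquad 0\le l<j.\label{e:con}
\end{align}
Choose $b_0$ with $b_0(k)=\E[r(k,V_\infty)\mid U_\infty=k]$. Since $\Gamma_j(f+\delta r_n)\le\Es[(\psi_{b_0}-\phi_j)F_{b_0}]$, \eqref{e:obj} gives the upper bound.

For the lower bound, take the $2^j$ polynomials with $b(k)=b_0(k)\pm\eta$. The origin of $\R^j$ is interior to the convex hull of their limits in \eqref{e:con}. Hence a convex combination of these $\psi_b$ satisfies the constraints exactly. By \eqref{e:obj} and \eqref{e:con}, each $\delta^{-2}\Es[(\psi_b-\phi_j)F_{b_0}]$ is within $O(\eta)+o(1)$ of the claimed limit. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:regret}]
Averaging a test over rotations preserves $\mathcal C_j$ and does not decrease its minimum power. We may thus consider invariant tests only, and average the likelihood over $\mu$. Put $\theta_m:=\mu_m-\hat\mu_m\in[-\pi,\pi)$ and $\theta:=\theta_1-\theta_2$. The likelihood is proportional to
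\[
\exp\{a_1\cos\theta_1+a_2\cos\theta_2+a_3\cos\theta\}\,\exp\{t(U\cos\theta+V\sin\theta)\},
\]
where $a_m=n\kappa_m\rho_m$ for $m=1,2$, and $a_3=t\sqrt n\rho_1\rho_2$. Let $\langle\cdot\rangle$ denote the average over $(\theta_1,\theta_2)$ weighted by the first factor. Given $M$, the averaged alternative has density $L_t/\Es L_t$ with respect to $\Ps$, where
\[
L_t(w):=\langle e^{y(\theta)}\rangle,\qquad y(\theta):=t(u\cos\theta+v\sin\theta).
\]
Jensen's inequality and Lemma \ref{l:perm}(a) give $1\le\Es L_t\le C$. The problem defining $\Gamma_j(L_t)$ is a finite linear programme with invariant data, and its minimum-norm solution is a measurable invariant test. Hence, for invariant $\psi\in\mathcal C_j$,
\begin{equation}\label{e:reg}
R_j(\psi;\kappa,t)=\E_{\kappa,0,\tau}\Big[\frac{\Gamma_j(L_t)-\Es[(\psi-\phi_j)L_t]}{\Es L_t}\Big],
\end{equation}
and the integrand lies in $[0,1]$.

Write $\varepsilon:=(1+n\underline\kappa^2)^{-1}$ and $\delta_M:=(1+a_1)^{-1}+(1+a_2)^{-1}\ge c/n$. Part (i) is trivial for bounded $n\underline\kappa^2$, so assume that this quantity is large. Then
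\[
|a_3|\le\frac{T}{\sqrt n\,\underline\kappa}\min(a_1,a_2)\le\tfrac18\min(a_1,a_2).
\]
Use $1-\cos\theta\le2\sum_{m\le2}(1-\cos\theta_m)$. Up to an additive constant, the logarithm of the weight lies between $-5/4$ and $-3/4$ times $\sum_{m\le2}a_m(1-\cos\theta_m)$. Rescaling $\theta_m$ by $(1+a_m)^{1/2}$ gives
\[
\langle\theta\rangle=0,\qquad\langle\theta^2\rangle\le C\delta_M,\qquad\langle\theta^4\rangle\le C\delta_M^2 .
\]
By dominated convergence, $\langle\theta^2\rangle/\delta_M\to1$ if $a_1$, $a_2$ and $n\underline\kappa^2$ tend to infinity.

(i) Uniformly in $\theta$, $|(e^y)''|\le C|t|e^{C|w|}$ and $|(e^y-y)''|\le Ct^2e^{C|w|}$. Moreover, $\langle y\rangle$ is a multiple of $u$. By Taylor's formula, $L_t$ is therefore $H_t$ plus a polynomial in $u$ of degree less than $j$, plus a remainder bounded by $C\delta_M|t|^je^{C|w|}$. Lemma \ref{l:quad}(b) yields $\Gamma_j(L_t)\le C\delta_M^2$ on $\Mn$.

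On $[0,K]$, $A_m$ is of the same order as $\kappa_m$. Hoeffding's inequality gives $Q^n(\rho_m<A_m/2)\le e^{-cn\kappa_m^2}$, so $\E_Q\delta_M^4\le C\varepsilon^4$. The ratio $dP^n_{\kappa,0,\tau}/dQ^n$ has bounded second moment. By the Cauchy--Schwarz inequality, \eqref{e:reg} for $\psi=\phi_j$ is at most $C\varepsilon^2+Ce^{-cn}\le C\varepsilon^2$.

(ii) It suffices to show that $\liminf\varepsilon^{-2}\sum_iR_j(\psi_n;\kappa,t_i)>0$ along any sequence with $n\underline\kappa^2\to\infty$. With $Q^n$-probability tending to one, $M\in\Mn$ and $\rho_m/A_m\in[1/2,2]$ for $m=1,2$. Then $\delta_M$ is of the same order as $\varepsilon$. Take any sequence of such $M$, and a subsequence along which $\Sigma_M$ converges. Taylor's formula gives $L_t=e^{tu}+\delta_Mr_n$, where $r_n$ satisfies the conditions of Lemma \ref{l:quad}(c) with
\[
r(u,v)=\tfrac12e^{tu}(t^2v^2-tu).
\]
The two numerators in \eqref{e:reg} for $t_1$ and $t_2$ sum to at least $\Gamma_j(L_{t_1})+\Gamma_j(L_{t_2})-\Gamma_j(L_{t_1}+L_{t_2})$. After division by $\delta_M^2$, this tends to
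\[
\sum_k\frac{p_U(k)\Var(V_\infty^2\mid U_\infty=k)}8\Big\{\frac{y_1^2}{h_1}+\frac{y_2^2}{h_2}-\frac{(y_1+y_2)^2}{h_1+h_2}\Big\},
\]
where $y_i=t_i^2e^{t_ik}$ and $h_i=\lim|H_{t_i}'(k)|$. Each brace is nonnegative, and it vanishes only if $h_1/y_1=h_2/y_2$. For $j=1$, $h_i/y_i=1/t_i$. For $j=2$ and the positive cut-off $k$, integration by parts gives
\[
\frac{h_i}{y_i}=\frac1{2k}\int_{-k}^k(u+k)e^{t_i(u-k)}du .
\]
Both expressions decrease strictly in $t_i$, so the limit is positive.

The two integrands in \eqref{e:reg} thus sum to at least $c\varepsilon^2$ with $Q^n$-probability tending to one. The two log-likelihood ratios with respect to $Q^n$ are bounded in probability. Hence both ratios exceed some $c'>0$ with probability at least $1/2$, and (ii) follows.
\end{proof}

\subsection{Proof of Proposition \ref{p:def}}

Here $d=1$ and $U=W$. Call a function \emph{additive} if it has the form $h_1(x)+h_2(y)$. Its sum over the sample is a function of $M$. Define the additive function
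\[
s(x,y):=\frac{\E_Qg^Q(x,Y)^2+\E_Qg^Q(X,y)^2-2\sigma^2}{2\sigma}
\]
and the product laws
\[
dR_n\propto e^{\tau(g-g^Q)}dQ,\qquad dQ_n\propto e^{\tau(g-g^{R_n})+tzs/n}dQ .
\]
The law $Q_n$ will be the hardest simple null to the required order. Unmarked expectations are now under $Q_n^n$.

Write $\xi_n=O_*(a_n)$ if every absolute moment of $\xi_n/a_n$ is bounded, and $\xi_n=o_*(a_n)$ if every such moment tends to zero. The mutual densities of $Q$, $R_n$, $Q_n$ and $P_n$ are uniformly $1+O(n^{-1/2})$. Their $n$-fold products therefore have bounded moments, and the notation means the same under all four laws. Put
\[
Z_n:=n^{-1}\sum_{i,l}g^{Q_n}(X_i,Y_l).
\]
Then $\E Z_n=0$ and $\E Z_n^2\to\sigma^2$. Also $Z_n=O_*(1)$, because a term in the expansion of a moment vanishes unless each $X$ index and each $Y$ index is repeated.

\begin{lemma}\label{l:gain}
Let $\QQ_n$ be families of product laws, and let $S_n=O_*(1)$ be a function of $M$.

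(a) If $(1+\tau S_n)\,dQ_n^n$ is a mixture of laws $(Q')^n$ with $Q'\in\QQ_n$, then
\[
n\{\beta_n(\QQ_n)-\pi_n\}\le\Lambda\sigma^{-2}\E(Z_n-S_n)^2+o(1).
\]

(b) Let $N_n=O_*(1)$ be a function of $M$ with $|N_n|\le Cn$ and $\E[(1+\tau S_n)N_n]\ge0$. Suppose that, uniformly in $Q'\in\QQ_n$,
\begin{equation}\label{e:feas}
\E_{Q'}N_n\le0,\qquad\min\big\{(Q')^n(|N_n|>n^{1/4}),\ (Q')^n(N_n>0)\big\}=O(n^{-3}).
\end{equation}
Then $n\{\beta_n(\QQ_n)-\pi_n\}\ge\Lambda\sigma^{-2}\E[2(Z_n-S_n)N_n-N_n^2]+o(1)$.
\end{lemma}

\begin{proof}
We first expand the likelihood ratio at the permutation cut-off. Since $\sup|g^{R_n}-g^Q|=O(\tau)$, we have $dQ_n/dR_n=1+O(1/n)$. So $g^{Q_n}-g^{R_n}$ is additive and uniformly $O(1/n)$. Also $dP_n/dQ_n\propto\exp(\tau g^{R_n}-tzs/n)$ and $\sum_ig^{Q_n}(X_i,Y_i)=\sqrt nU+Z_n$. With $\bar s:=n^{-1}\sum_is(X_i,Y_i)$, this gives
\begin{equation}\label{e:LR}
\frac{dP_n^n}{dQ_n^n}=D_Me^{t_nU},\qquad\log D_M=b_n+\tau Z_n-tz\bar s+O_*(1/n).
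\end{equation}
Here $D_M$ is a function of $M$. Taking the expectation of the logarithm shows that the constant $b_n$ tends to $-t^2\sigma^2/2$.

The elementary moment formulas for a doubly centred array are
\[
\sigma_M^2=\frac{\sum_{i,l}\hat g_{il}^2}{n(n-1)},\qquad\Es U^3=\frac{\sum_{i,l}\hat g_{il}^3}{\sqrt n(n-1)(n-2)}.
\]
The row and column means of $(g^Q(X_i,Y_l))$ are $O_*(n^{-1/2})$. By Pythagoras' identity, $\sigma_M^2=n^{-2}\sum_{i,l}g^Q(X_i,Y_l)^2+O_*(1/n)$. Hoeffding's decomposition of this double sum yields
\begin{equation}\label{e:mom}
\sigma_M=\sigma+\bar s+O_*(1/n),\qquad\text{and similarly}\qquad\Es U^3=n^{-1/2}\E_Q(g^Q)^3+O_*(1/n).
\end{equation}
Let $q_M(a)$ be the upper $a$-quantile of $U$ under $\Ps$. Inverting Lemma \ref{l:perm}(c) gives, on $\Mn$ and locally uniformly in $a\in(0,1)$,
\begin{equation}\label{e:CF}
q_M(a)=\sigma_Mz_a+\frac{\Es U^3}{6\sigma_M^2}(z_a^2-1)+O(1/n).
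\end{equation}
When \eqref{e:LR}--\eqref{e:CF} are combined, the terms in $\bar s$ cancel up to $o_*(\tau)$. Thus
\[
D_Me^{t_nq_M(\alpha)}=\ell_n(1+\tau\zeta_n),\qquad\zeta_n=Z_n+o_*(1),\qquad\ell_n\to\frac{\Phi'(z-t\sigma)}{\Phi'(z)},
\]
on an event $\mathcal E\subset\{M\in\Mn\}$ determined by $M$. By Markov's inequality, $\mathcal E$ can be chosen with probability $1-O(n^{-p})$ for every $p$, and such that $|\sigma_M-\sigma|\le n^{-1/4}$ and $|\zeta_n|+|S_n|\le n^{1/5}$ on it.

Next consider a test with $\Es\psi=\alpha+x(M)$. Its size under a product law $Q'$ is $\alpha+\E_{Q'}x$. For given $x$, its power is maximized by the permutation test of level $\alpha+x(M)$. That power exceeds $\pi_n$ by
\begin{equation}\label{e:G}
G(x):=\E\Big[D_M\int_\alpha^{\alpha+x}e^{t_nq_M(a)}da\Big]=\ell_n\E\big[1_{\mathcal E}(1+\tau\zeta_n)\{x-\omega_M(x)\}\big]+o(1/n),
\end{equation}
uniformly in $x$, where
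\[
\omega_M(x):=\int_\alpha^{\alpha+x}\big(1-e^{t_n\{q_M(a)-q_M(\alpha)\}}\big)da .
\]
The function $\omega_M$ is convex. Put $\gamma:=t\sigma/\Phi'(z)$. By \eqref{e:CF}, uniformly on $\mathcal E$ and for $|x|\le n^{-1/5}$,
\begin{equation}\label{e:omega}
\omega_M(x)=\{\gamma/2+o(1)\}x^2+O(|x|/n).
\end{equation}
Note also that $n\ell_n\tau^2/(2\gamma)\to\Lambda/\sigma^2$.

(a) The level constraints imply $\E[(1+\tau S_n)x]\le0$. Subtracting $\ell_n$ times this quantity from \eqref{e:G} gives an upper bound with integrand
\[
\tau(\zeta_n-S_n)x-(1+\tau\zeta_n)\omega_M(x).
\]
On $\mathcal E$ this is concave in $x$, zero at $0$ and negative at $\pm n^{-1/5}$. By \eqref{e:omega}, its maximum is at most $(\tau|\zeta_n-S_n|+C/n)^2/\{2\gamma+o(1)\}$. Taking expectations proves (a).

(b) Truncate $N_n$ at $\pm n^{1/4}$ and subtract $1/n$, to obtain $\tilde N_n$. In either case of \eqref{e:feas}, $\E_{Q'}\tilde N_n\le0$. Hence $x:=\tau\tilde N_n/\gamma$ defines a test of level $\alpha$ on $\QQ_n$. Since $\tilde N_n-N_n=O_*(1/n)$, we have $\E x\ge-\tau\E[S_nx]+o(1/n)$. Inserting this and \eqref{e:omega} in \eqref{e:G} proves (b).
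\end{proof}

For a bounded additive $h=h_1+h_2$, put
\[
B(h):=n^{-1/2}\sum_ih(X_i,Y_i),\qquad\Psi(h):=B(h)^2-\hat v(h_1)-\hat v(h_2),
\]
where $\hat v$ is the unbiased sample variance. Then $\E_{Q'}\Psi(h)=\{\E_{Q'}B(h)\}^2$ for every product law $Q'$.

\begin{proof}[Proof of Proposition \ref{p:def}]
\emph{First limit.} Lemma \ref{l:gain} with $S_n=0$ and $N_n=Z_n$ gives
\begin{equation}\label{e:one}
n\{\beta_n(\{Q_n\})-\pi_n\}\to\Lambda .
\end{equation}
The same proof with $n+1$ observations, keeping $P_n$ and $Q_n$, gives $n\{\beta_{n+1}(\{Q_n\})-\pi_{n+1}\}\to\Lambda$.

Alternatively, permute only the first $n$ observations and adjoin $(X_{n+1},Y_{n+1})$ to $M$. This multiplies $D_M$ by $1+\tau g^{Q_n}(X_{n+1},Y_{n+1})+O(1/n)$. The proof of Lemma \ref{l:gain} then applies with $Z_n+g^{Q_n}(X_{n+1},Y_{n+1})$ in place of $Z_n$. Its second moment tends to $2\sigma^2$, so $n\{\beta_{n+1}(\{Q_n\})-\pi_n\}\to2\Lambda$. Subtraction gives the first limit.

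\emph{Second limit.} The upper bound is \eqref{e:one}. For the lower bound, let $Q_n'$ be any product laws. Let $\chi_n$ be $\sqrt n$ times the sum of the total variation distances between the marginals of $Q_n'$ and those of $Q_n$. Passing to a subsequence, either $\chi_n\ge\chi>0$ or $\chi_n\to0$.

In the first case, the Hellinger affinity of the $n$-fold products is at most $(1-\chi^2/(4n))^{n/2}\le e^{-\chi^2/8}$. As $M$ is sufficient for product laws, some event $E$ determined by $M$ has $Q_n^n(E)-(Q_n')^n(E)\ge c$. The choice $x=n^{-1/4}\{1_E-(Q_n')^n(E)\}$ has size $\alpha$ under $Q_n'$. By \eqref{e:G} and \eqref{e:omega}, $G(x)\ge cn^{-1/4}$.

In the second case, let $h$ be the sum of the indicators of sets attaining the two distances, centred under $Q_n'$, with the sets chosen so that $\E B(h)=\chi_n$. Double centring gives $|\E_{Q_n'}Z_n|\le C_0\chi_n^2$. Take $S_n=0$ and
\[
N_n:=Z_n-\E_{Q_n'}Z_n+C_0\chi_nB(h)=Z_n+o_*(1).
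\]
Then $\E_{Q_n'}N_n=0$ and $\E N_n\ge0$. Since $g^{Q_n}-g^{Q_n'}$ is additive and uniformly $O(\chi_n/\sqrt n)$, $N_n$ also has bounded moments under $Q_n'$. So \eqref{e:feas} holds, and Lemma \ref{l:gain}(b) gives the lower bound $\Lambda+o(1)$.

\emph{Third limit.} Take a singular value decomposition $g^Q=\sum_k\lambda_ke_k(x)f_k(y)$ in $L^2(Q)$, with $\lambda_k>0$ and $\sum_k\lambda_k^2=\sigma^2$. The systems $(e_k)$ and $(f_k)$ are centred and orthonormal, and each member is bounded because $g^Q$ is. Sums below run over the first $J$ terms, with $J$ fixed.

For the upper bound, fix $\eta>0$. Let $L_k^\pm$ be the likelihood ratio, with respect to $Q_n^n$, of a sample from the product law proportional to $\exp\{\pm\eta(e_k+f_k)/\sqrt{2n}\}dQ_n$. Put
\begin{equation}\label{e:S}
S_n:=\sum_k\frac{\lambda_k}{\eta^2}\Big(\frac{L_k^++L_k^-}2-1\Big).
\end{equation}
Then $1+\tau S_n$ is a convex combination of $1$ and the $L_k^\pm$. Direct expansion gives $\E[Z_nL_k^\pm]\to\eta^2\lambda_k/2$. For signs $a$ and $b$, it also gives $\E[L_k^aL_l^b]\to\exp(ab\,\eta^21\{k=l\})$. Therefore
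\[
\E(Z_n-S_n)^2\to\sigma^2-\Big(1-\frac{\cosh(\eta^2)-1}{\eta^4}\Big)\sum_k\lambda_k^2 .
\]
Apply Lemma \ref{l:gain}(a), and let $\eta\to0$ and $J\to\infty$. The resulting bound is $\Lambda/2$.

For the lower bound, recentre $e_k$ and $f_k$ under $Q_n$. Take $S_n=0$ and
\[
N_n:=-\tfrac14\sum_k\lambda_k\Psi(e_k-f_k).
\]
Then $\E N_n=0$, and $\E_{Q'}N_n\le0$ for every product law $Q'$. By Hoeffding's inequality, all $B(e_k-f_k)$ are within $n^{1/10}$ of their $Q'$-means, except with probability $Ce^{-cn^{1/5}}$. On that event, $|N_n|\le n^{1/4}$ if all the means are at most $n^{1/9}$ in absolute value, and $N_n<0$ otherwise. This verifies \eqref{e:feas}.

Since $Z_n$ is orthogonal to functions of a single marginal sample,
\[
\E[Z_nN_n]=\tfrac12\sum_k\lambda_k\E[Z_nB(e_k)B(f_k)]\to\tfrac12\sum_k\lambda_k^2 .
\]
The central limit theorem and the moment bounds give $\E N_n^2\to\frac12\sum_k\lambda_k^2$. Apply Lemma \ref{l:gain}(b) and let $J\to\infty$.
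\end{proof}

\subsection{Proofs of Propositions \ref{p:vm} and \ref{p:omni}}

\begin{proof}[Proof of Proposition \ref{p:vm}]
(i) We first prove that $n\{\beta_n(\QQ_{\rm vM})-\pi_n\}\to d_1\Lambda$. Here
\[
g^Q(x,y)=\lambda e(x)f(y)+\sin x\sin y,\qquad\lambda^2=v_{1c}v_{2c},
\]
where $e$ and $f$ are the standardized cosines. Modulo the span of $1$, $\cos x$ and $\cos y$,
\[
2\sigma s(x,y)=(v_{2c}-v_{2s})\cos^2x+(v_{1c}-v_{1s})\cos^2y .
\]
Let $s^\perp$ be the residual of $s$ after projection on that span in $L^2(Q)$. Then
\[
\sigma^2d_1=\sigma^2-\lambda^2/2+z^2\E_Q(s^\perp)^2 .
\]
The functions $g-g^Q$ and $g-g^{R_n}$ lie in the span. Hence $R_n$ and $d\bar Q_n\propto e^{-tzs^\perp/n}dQ_n$ belong to $\QQ_{\rm vM}$. Let $s_n^\perp$ be the residual of $s$ in $L^2(\bar Q_n)$, and recentre $e$ and $f$ under $\bar Q_n$. We have
\[
d\bar Q_n^n/dQ_n^n=1-\tau zB(s_n^\perp)+o_*(\tau),\qquad Z_n=\lambda B(e)B(f)+B(\sin x)B(\sin y)+o_*(1).
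\]
The five sums $B(\cdot)$ appearing here are asymptotically independent centred normal variables.

For the upper bound, let $\bar S_n$ be \eqref{e:S} with the single triple $(\lambda,e,f)$ and with $\bar Q_n$ in place of $Q_n$. The tilted laws remain in $\QQ_{\rm vM}$. Lemma \ref{l:gain}(a) applies with
\[
1+\tau S_n=(1+\tau\bar S_n)\,d\bar Q_n^n/dQ_n^n,\qquad\text{so that}\qquad S_n=\bar S_n-zB(s_n^\perp)+o_*(1).
\]
The variable $B(s_n^\perp)$ is orthogonal to $Z_n$. It is asymptotically orthogonal to $\bar S_n$, because the two tilts have opposite signs. Hence $\lim_n\E(Z_n-S_n)^2$ tends to $\sigma^2d_1$ as $\eta\to0$.

For the lower bound, take $1+\tau S_n=d\bar Q_n^n/dQ_n^n$ and, for fixed $\eta>0$,
\[
N_n:=-\tfrac\lambda4\Psi(e-f)+B(\sin x)B(\sin y)+zB(s_n^\perp)-\eta\{\Psi(e)+\Psi(f)\}.
\]
Its mean under $\bar Q_n$ is zero. For $Q'\in\QQ_{\rm vM}$, put $m^2:=\{\E_{Q'}B(e)\}^2+\{\E_{Q'}B(f)\}^2$. As a function of the concentrations, $\E_{Q'}s_n^\perp$ is bounded and has bounded second derivatives. It vanishes at $\bar Q_n$ together with its gradient. The mean cosine has a positive derivative in the concentration, so $|\E_{Q'}B(s_n^\perp)|\le Cm^2/\sqrt n$. Thus $\E_{Q'}N_n\le-(\eta-C/\sqrt n)m^2\le0$.

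When the five sums are within $n^{1/10}$ of their means, $|N_n|\le n^{1/4}$ if $|m|\le n^{1/9}$, and $N_n<0$ otherwise. So \eqref{e:feas} holds by Hoeffding's inequality. Finally,
\[
Z_n-S_n-N_n=\tfrac\lambda4\{B(e+f)^2-2\}+\eta\,O_*(1)+o_*(1),
\]
and the second moment of the first term tends to $\lambda^2/2$. It follows that
\[
\E[2(Z_n-S_n)N_n-N_n^2]=\E(Z_n-S_n)^2-\E(Z_n-S_n-N_n)^2=\sigma^2d_1+O(\eta)+o(1).
\]
Lemma \ref{l:gain}(b) and $\eta\to0$ complete this step.

It remains to prove that $n(\pi_n-\E_{P_n}\phi_1)\to d_2\Lambda$. Let $(U,V)$ again be given by \eqref{e:UV}, and put $\theta:=\hat\mu_2-\hat\mu_1=O_*(n^{-1/2})$. The statistic that uses the true locations is $U_0:=U\cos\theta+V\sin\theta$. With $L(w):=e^{t(u\cos\theta+v\sin\theta)}$, we therefore have
\[
\pi_n-\E_{P_n}\phi_1=\E_{P_n}[\Gamma_1(L)/\Es L].
\]
Under $P_n$, the covariance $\Sigma_M$ tends in probability to $\mathrm{diag}(\sigma^2,\sigma_V^2)$, where $\sigma_V^2=v_{1c}v_{2s}+v_{1s}v_{2c}$. By the delta method, $\sqrt n\theta$ is asymptotically centred normal with variance $(\kappa_1A_1)^{-1}+(\kappa_2A_2)^{-1}$.

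Consider a sequence in $\Mn$ with this limiting covariance and with $\sqrt n\theta\to a$. Then $\Es L\to e^{t^2\sigma^2/2}$. Lemma \ref{l:quad}(c), with $\delta=n^{-1/2}$ and $r(u,v)=tave^{tu}$, gives
\[
n\Gamma_1(L)/\Es L\to\Lambda a^2\sigma_V^2/\sigma^2 .
\]
Lemma \ref{l:quad}(b) gives $\Gamma_1(L)\le C(\theta^2+n^{-4})$ on $\Mn$, and the complement of $\Mn$ is exponentially unlikely. The extended continuous mapping theorem and uniform integrability yield the limit $d_2\Lambda$.

(ii) Let $\phi_2^0$ be the two-sided permutation test based on $U_0$. Write $\sum_ig^{R_n}(X_i,Y_i)=\sqrt nU_0+Z_n'$. Here $Z_n'=O_*(1)$ is a function of $M$ with $R_n$-mean zero. The power function of an unbiased $\psi$ equals $\alpha$ at $R_n$ and has zero gradient there. Since $g^{R_n}$ is a centred linear combination of the sufficient statistics,
\[
\E_{R_n}\psi=\alpha,\qquad\E_{R_n}[\psi(U_0+n^{-1/2}Z_n')]=0 .
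\]
The test $\phi_2^0$ satisfies the same equations.

From $dP_n/dR_n\propto e^{\tau g^Q}$ and $\E_{R_n}g^Q=O(\tau^2)$, we get $dP_n^n/dR_n^n=\exp(tU_0-t^2\sigma^2/2+\xi_n)$, where $\xi_n=O_*(n^{-1/2})$ is a function of $M$. Let $a+bu$ interpolate $e^{tu}$ at $\pm\sigma z_{\alpha/2}$. Then
\[
\E_{P_n}(\psi-\phi_2^0)=e^{-t^2\sigma^2/2}\,\E_{R_n}\big[(\psi-\phi_2^0)\{e^{tU_0+\xi_n}-a-b(U_0+n^{-1/2}Z_n')\}\big].
\]
Outside $\{M\in\Mn,\ |\xi_n|\le1\}$, the contribution is $o(1/n)$ by the Cauchy--Schwarz inequality. On that event, use Lemma \ref{l:quad}(a) and \eqref{e:mom}. They show that the brace differs from $H_t(U_0)$, formed with the cut-offs of $\phi_2^0$, by at most $\delta e^{C|U_0|}$, where $\delta=O_*(n^{-1/2})$ is a function of $M$. Lemma \ref{l:quad}(b), whose proof applies equally to $U_0$, gives $\E_{P_n}(\psi-\phi_2^0)\le C/n$.

Finally, we compare $\phi_2^0$ with $\phi_2$. Lemma \ref{l:quad}(b), with $r=L-e^{tu}$, gives on $\Mn$
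\[
\Es[(\phi_2^0-\phi_2)L]\le C(\theta^2+n^{-4})+C|\Es[\phi_2^0U]| .
\]
With $V_0:=V\cos\theta-U\sin\theta$, we have $\Es[\phi_2^0U]=-\sin\theta\,\Es[\phi_2^0V_0]$. The last expectation would vanish for a centred normal vector and symmetric cut-offs. By Lemma \ref{l:perm}(b), \eqref{e:anti} and Lemma \ref{l:quad}(a), it is therefore $O(n^{-1/2})$. Since $\Es L\ge1$ and $\theta=O_*(n^{-1/2})$, we conclude that $\E_{P_n}(\phi_2^0-\phi_2)\le C/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:omni}]
The size is at most $(1-e^{-\sqrt n})\alpha+\alpha e^{-\sqrt n}=\alpha$. Invariance and the power comparison follow from the definition. Under a fixed dependent law, $T_{n,w}/n$ tends almost surely to some $a>0$ (GLMV, Proposition 4).

Choose a finite $F\subset\mathbb Z^2$ with $4\sum_{r\notin F}w(r)<a/4$. Since $|D(r)|\le2$, the inequality $T_{n,w}/n>a/2$ forces $|D(r)|>c$ for some $r\in F$. Now $\sqrt nD(r)$ is the statistic $W$ for $g(x,y)=e^{\ii(r_1x+r_2y)}$. Lemma \ref{l:perm}(a) and Chernoff's bound give $\Ps(T_{n,w}/n>a/2)\le Ce^{-cn}$ for every $M$. Hence, almost surely, $p_n\le Ce^{-cn}\le\alpha e^{-\sqrt n}$ for all large $n$.
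\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4, 108--156.
\item Barvinok, A. (2017). Approximating permanents and hafnians. \emph{Discrete Analysis}; arXiv:1601.07518.
\item Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49, 2457--2490.
\item Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Int. Stat. Rev.} 49, 169--175.
\item Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. \emph{Ann. Statist.} 6, 937--1004.
\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
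\item Garc\'ia-Portugu\'es, E., Lafaye de Micheaux, P., Meintanis, S. G. and Verdebout, T. (2024). Nonparametric tests of independence for circular data based on trigonometric moments. \emph{Statist. Sinica} 34, 567--588. Results are numbered as in arXiv:2104.14620 (2021).
\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\item Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} 50, 225--251.
\item Kim, Y. and Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.
\item Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016). Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. \emph{J. Combin. Theory Ser. A} 141, 147--183.
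\item Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Ann. Math. Statist.} 19, 495--516.
\item Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.} 20, 28--45.
\item L\'opez-Oriona, \'A. and Vilar, J. A. (2026). Nonlinear tests of independence for circular time series. arXiv:2612.09471.
\item Majumdar, S. (2026). A circular Chatterjee's correlation coefficient. arXiv:2605.22062.
\item Mardia, K. V., Taylor, C. C. and Subramaniam, G. K. (2007). Protein bioinformatics and mixtures of bivariate von Mises distributions for angular data. \emph{Biometrics} 63, 505--512.
\item Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: a Le Cam perspective on hypothesis testing near singularities. \emph{Ann. Statist.} 45, 800--832.
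\item Schneller, W. (1989). Edgeworth expansions for linear rank statistics. \emph{Ann. Statist.} 17, 1103--1123. Consolidated version: arXiv:2607.05284.
\item Shieh, G. S. and Johnson, R. A. (2005). Inferences based on a bivariate distribution with von Mises marginals. \emph{Ann. Inst. Statist. Math.} 57, 789--802.
\item Singh, H., Hnizdo, V. and Demchuk, E. (2002). Probabilistic model for two dependent circular variables. \emph{Biometrika} 89, 719--723.
\end{list}

\end{document}
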